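# Oblique quantile regression trees: the price of polynomial time under planted clique hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, from $n$ observations, of a bounded conditional quantile function that is piecewise polynomial on an unknown tree with $m$ leaves and linear combination splits. The number $d$ of covariates is fixed, and the conditional density of the response is bounded above and below near the quantile. Up to logarithmic factors, the minimax squared error is $m/n$. With $k=\lceil d/2\rceil$, we give a polynomial-time estimate whose squared error is at most of order $m^k/n$, up to logarithms, for every covariate distribution. For $d\ge3$ and $n^{\varepsilon}\le m\le n^{1/(2k)-\varepsilon}$, we prove that no polynomial-time estimate improves on this rate by more than logarithmic factors, assuming the planted clique hypothesis for $k$-uniform hypergraphs. Thus the minimax rate is attainable up to logarithms in polynomial time when $d\le2$, and under the ordinary planted clique hypothesis it is not when $d\ge3$. We also find the dependence on the depth of the tree in a corresponding range. Finally, time $n^{O(L)}$ suffices for squared error $m^k/(L^{k-1}n)$ up to logarithms. For $m\le n^{1/(2k)-\varepsilon}$, this trade-off is matched by an unconditional lower bound for statistical query procedures.

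*Keywords:* computational lower bound; linear combination split; piecewise polynomial estimates; planted clique; tree-structured regression; upper bound theorem; Vapnik–Chervonenkis class

## 1. Introduction

For $0<\alpha<1$, let $g(\mathbf x)$ be the conditional $\alpha$th quantile of a response $Y$ given a covariate vector $\mathbf X=\mathbf x\in\mathbb R^d$. A quantile regression tree estimates $g$ by partitioning the covariate space recursively and fitting a polynomial quantile regression in each cell. Chaudhuri and Loh (2002) proved uniform consistency of such estimates for data-dependent partitions into polyhedra with a bounded number of faces. Their algorithm, an extension of GUIDE (Loh 2002), splits on one variable at a time, in part to keep the computation feasible.

Polyhedral cells arise naturally when a tree splits on linear combinations of covariates (Breiman *et al*. 1984). Such a tree is called *oblique*, and its cells can have many faces. This raises two questions. How accurately can an oblique tree be estimated at a feasible computational cost? And is anything lost by working only with cells that have few faces?

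For single-variable splits in a fixed dimension, computation is not an obstacle in principle. Dynamic programming finds the best penalized tree in polynomial time, and the squared error for a tree with $m$ leaves is $m/n$ up to logarithms. See Donoho (1997), Chatterjee and Goswami (2021) and Xu *et al*. (2026), and Madrid Padilla and Chatterjee (2021) for quantiles.

Much less is known for oblique trees. Cattaneo *et al*. (2024) obtained rates for greedily grown oblique trees when the regression function has a ridge expansion. Goodrich *et al*. (1995) showed that constructing an optimal linear decision tree is NP-hard in three dimensions. That result does not exclude a fast estimate with optimal risk, because an estimate need not solve any prescribed optimization problem. The statistical and cryptographic barriers of Tan *et al*. (2024) and Vardi (2026) require a growing number of covariates.

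Our goal is to determine what can be done in a fixed dimension. Put $k=\lceil d/2\rceil$ and ignore logarithms. For a bounded quantile function with $m$ leaves and depth $M$, and under the density condition of Chaudhuri and Loh (2002), repeated quantile regression on simplices achieves squared error $mM^{k-1}/n$ in polynomial time. For $d\ge3$ and $M$ at least a small power of $n$, we show that no polynomial-time estimate does better, provided that $mM^{2k-1}\le n^{1-\varepsilon}$ and that planted cliques in $k$-uniform hypergraphs are hard to detect. For $d=3$ and $d=4$ this is the ordinary planted clique hypothesis.

The exponent has a geometric meaning. The number of *parameters* of the tree is of order $m$, whereas the total number of *vertices* of its cells can be of order $mM^{k-1}$. An unrestricted estimate pays for the parameters, and in the worst case a fast estimate pays for the vertices. In this range and under this hypothesis, cells with a bounded number of faces are therefore as good as anything that can be computed in polynomial time. We also show how the error falls to $m/n$ as more faces, and more time, are allowed.

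Several ideas are borrowed. Overwriting a current fit on a subset where it can be improved appears in Tosh and Hsu (2022) and Globus-Harris *et al*. (2022). Our decomposition of an oblique tree into small trees uses the random sampling method of Clarkson (1987) and Haussler and Welzl (1987). Reductions from planted clique to statistical problems were developed by Berthet and Rigollet (2013) and Ma and Wu (2015). The hypergraph version was used by Zhang and Xia (2018), Brennan and Bresler (2020) and Luo and Zhang (2022). Our reduction passes through the planted submatrix and subtensor models of this literature. Trade-offs of the same shape as ours are known for sparse principal components (Ding *et al*. 2024; Choo and d'Orsi 2021). What is new here is that these high-dimensional problems fit inside one small oblique tree in a fixed dimension, and that no oblique tree is substantially harder.

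Section 2 describes the estimates and states the results. Section 3 illustrates them with three covariates. Appendix A contains the proofs and Appendix B gives computational details.

## 2. Description of the estimates and limits on their performance

Let $(Y_1,\mathbf X_1),\ldots,(Y_n,\mathbf X_n)$, $n\ge3$, be independent copies of $(Y,\mathbf X)$. The distribution $\mu$ of $\mathbf X$ is arbitrary, and $\|\cdot\|$ is the norm of $L_2(\mu)$. The dimension $d$, the level $\alpha$ and a polynomial degree $p\ge0$ are fixed. In statements about computation, $\alpha$ is rational. Throughout,
$$k=\lceil d/2\rceil .$$

An *oblique tree* is a binary tree in which each internal node tests an inequality $\mathbf a^{\mathrm T}\mathbf x\le b$. Let $\mathcal T(m,M)$ be the class of functions $h$, with $|h|\le1$ $\mu$-almost everywhere, that equal a polynomial of degree at most $p$ on each leaf of an oblique tree with at most $m$ leaves and depth at most $M$. Here $m,M\ge1$. The depth is unrestricted in $\mathcal T(m,m)$.

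We use two conditions. The second is Condition 4 of Chaudhuri and Loh (2002). No moments of $Y$ are required.

**Condition 1.** *$|g(\mathbf X)|\le1$ almost surely.*

**Condition 2.** *There are positive constants $c_0,c_1,\epsilon_0$ such that, for $\mu$-almost every $\mathbf x$, the conditional distribution of $Y$ has a density between $c_0$ and $c_1$ on $(g(\mathbf x)-\epsilon_0,\,g(\mathbf x)+\epsilon_0)$.*

Let $\rho(u)=u(\alpha-1\{u<0\})$. Let $Z_i$ be $Y_i$ truncated to $[-1,1]$ and rounded to an adjacent multiple of $1/n$, and put
$$\Lambda(f)=\sum_{i=1}^n\rho\{Z_i-f(\mathbf X_i)\}.$$
Fix an integer $L\ge1$. An *$L$-patch* consists of an intersection $\sigma$ of $d+1$ closed half-spaces and a function that is piecewise polynomial of degree at most $p$ on an oblique tree with at most $L$ leaves. To apply the patch to $f$ is to replace $f$ by this function on $\sigma$. For $L=1$, a patch carries a single polynomial.

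Start from $f_0=0$. To obtain $f_{t+1}$, apply to $f_t$ an $L$-patch that minimizes $\Lambda$, and truncate the result to $[-1,1]$. Our estimate is
$$\hat g_L=f_{\hat t},\qquad \hat t=\mathop{\arg\min}_{0\le t\le n}\{\Lambda(f_t)+A\,tL\log n\}. \tag{1}$$
It uses neither $m$ nor $M$. It is a list of overlapping patches, and need not itself be a small tree.

**Theorem 1.** *The estimate $\hat g_L$ can be computed with $n^{O(L)}$ arithmetic operations. Under Conditions 1 and 2, there are constants $A$ and $C$, depending only on $d,p,c_0,c_1,\epsilon_0$, for which the following hold.*

*(i) For all $m$, $M$ and $h\in\mathcal T(m,M)$,*
$$E\|\hat g_1-g\|^2\le C\Big\{\|h-g\|^2+\frac{mM^{k-1}}{n}\log^2n\Big\}.$$

*(ii) For all $1\le L\le m\le n$ and $h\in\mathcal T(m,m)$,*
$$E\|\hat g_L-g\|^2\le C\Big\{\|h-g\|^2+\frac mn\Big(\frac mL\Big)^{k-1}\log^{k+2}n\Big\}.$$
*When $L=m$, the factor $\log^{k+2}n$ may be replaced by $\log n$.*

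The lower bounds hold in a simple model with a known design and known error distribution. For $1\le j\le k$, let $\mathbf U$ be uniform on $[0,1]^j$, and let
$$\mathbf X=(U_1,U_1^2,\ldots,U_{j-1},U_{j-1}^2,U_j,0,\ldots,0),\qquad Y=g(\mathbf X)+\eta. \tag{2}$$
The error $\eta$ is independent of $\mathbf U$ and has the asymmetric Laplace density $q(y)=\alpha(1-\alpha)e^{-\rho(y)}$. Its $\alpha$th quantile is zero, Condition 2 holds, and
$$e^{-|a|}\le q(y-a)/q(y)\le e^{|a|}. \tag{3}$$

In this model, the minimax risk over $\mathcal T(m,M)$ is at least a constant times $m/n$ if $m\le n$ and $M\ge\lceil\log_2m\rceil$. Indeed, let $g$ equal $0$ or $a=(m/n)^{1/2}/4$ on each of $m$ equal intervals of $U_j$. By (3), changing one value gives a chi-square divergence of at most $4a^2/m$ per observation, and Assouad's lemma (Tsybakov 2009, Section 2.7) gives the bound.

Consequently $\hat g_m$ is minimax up to a logarithm. The polynomial-time estimate $\hat g_1$ is minimax up to logarithms if $d\le2$, and in every dimension if the depth is bounded by a power of $\log n$.

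For deeper trees we need a hypothesis about computation. In the null model, each $j$-element subset of $V$ vertices is an edge independently with probability $1/2$. In the planted model, a set of $\kappa_V$ vertices is also chosen uniformly at random, and all its $j$-element subsets are made edges.

**Hypothesis PC$_j$.** *If $\kappa_V\le V^{1/2-\delta}$ for some $\delta>0$ and all large $V$, then the sum of the two error probabilities of any randomized polynomial-time test between these models is bounded away from zero as $V\to\infty$.*

For $j=2$ this is the planted clique hypothesis. For $j\ge3$ it is the hypergraphic planted clique hypothesis; see Luo and Zhang (2022). Both are unproved.

Call an estimate *efficient* if a randomized algorithm can construct it, and evaluate it at any point, in time polynomial in $n$. The algorithm reads real numbers through their binary digits. It may be given $m$ and $M$, and its output may have any form.

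**Theorem 2.** *Let $2\le j\le k$ and $\varepsilon>0$, and assume PC$_j$. Suppose that $m=m_n$ and $M=M_n$ satisfy*
$$n^\varepsilon\le M\le m,\qquad mM^{2j-1}\le n^{1-\varepsilon}. \tag{4}$$
*Then every efficient estimate $\hat g$ in model (2) satisfies*
$$\liminf_{n\to\infty}\ \frac{n\log^2n}{mM^{j-1}}\ \sup_{g\in\mathcal T(m,M)}E\|\hat g-g\|^2>0 .$$
*This remains true if the supremum is restricted to piecewise constant functions with two values.*

With $j=k$, Theorems 1(i) and 2 agree up to a factor $\log^4n$ throughout the range (4). Appendix B explains why both also hold with time counted in bit operations and covariates on a rational grid. In particular, for $d\ge3$, under PC$_k$ and for $n^\varepsilon\le m\le n^{1/(2k)-\varepsilon}$, the best polynomial-time rate over trees with $m$ leaves is, up to logarithms,
$$m^{\lceil d/2\rceil}/n .$$

A gap persists for larger trees. Let $d\ge3$ and $n^\varepsilon\le m\le n^{1-\varepsilon}$, and assume only PC$_2$. Apply Theorem 2 with $j=2$, a small $\varepsilon'$, and $M=\min\{m,\lfloor(n^{1-\varepsilon'}/m)^{1/3}\rfloor\}$. For every $\delta>0$, the maximal risk of an efficient estimate over $\mathcal T(m,m)$ is then eventually at least
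$$n^{-\delta}\min\{m^2/n,\ (m/n)^{2/3}\}.$$

Planted cliques can be found in quasi-polynomial time, so PC$_j$ cannot explain Theorem 1(ii) when $L$ is a power of $n$. For that purpose we use the statistical query model of Feldman *et al*. (2017). A procedure in this model chooses functions $\psi(y,\mathbf x)\in[0,1]$, adaptively and possibly at random. For each of them, an oracle of *precision* $\nu$ returns some number within
$$\max\big[1/\nu,\ \{\pi(1-\pi)/\nu\}^{1/2}\big]$$
of $\pi=E\psi(Y,\mathbf X)$. The procedure has no other access to data, and its computation is unlimited. For $n^{O(L)}$ prescribed sample averages, Bernstein's inequality and a union bound guarantee precision of order $n/(L\log n)$. We grant the better precision $n/L$.

**Theorem 3.** *For all $\varepsilon,B>0$ there is a constant $c=c(d,\varepsilon,B)>0$ with the following property. Let $m\le n^{1/(2k)-\varepsilon}$ and $1\le L\le cm$, and consider model (2) with $j=k$. For every procedure making at most $n^{BL}$ queries, there are $g\in\mathcal T(m,m)$ and an oracle of precision $n/L$ such that the output satisfies*
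$$E\|\hat g-g\|^2\ge c\,\frac mn\Big(\frac mL\Big)^{k-1}.$$

Theorem 3 needs no unproved hypothesis, but it applies only to statistical query procedures. Two questions remain open. We do not determine the exact polynomial-time rate for deep trees outside the range (4). Nor do we know whether a gap occurs when $\mathbf X$ has a density bounded above and below on a $d$-dimensional cube, since the design in (2) lies on a surface.

## 3. Example: A covariate and its square

It is common to include the square of a variable among the regressors, as Chaudhuri and Loh (2002) do with time, longitude and latitude. Suppose that $U_1$ and $U_2$ are independent and uniform, and that splits may use linear combinations of $\mathbf X=(U_1,U_1^2,U_2)$. This is model (2) with $d=3$ and $j=2$.

Divide each axis into $N$ equal intervals and select $s$ of them on each axis. Let $g=a$ when $U_1$ and $U_2$ both lie in selected intervals, and let $g=0$ otherwise. The inequality $(U_1-b)(U_1-b')\le0$ is linear in $\mathbf X$, so a single split removes the whole gap $[b,b']$ between two selected intervals. At most $s+1$ such splits isolate the selected values of $U_1$ in one convex cell. At most $2s$ further splits deal with $U_2$. The tree has about $3s$ leaves, although $g$ has up to $s^2$ separate bumps.

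Now take $n$ of order $N^2$, so that each of the $N^2$ squares contains about one observation, and take $s$ much smaller than $N^{1/2}$. No single bump can be detected. Together the bumps form a submatrix with raised entries, which exhaustive search can locate. Doing so quickly would reveal a planted clique.

For instance, let $m=n^{1/5}$. Table 1 gives the rates, omitting logarithms.

**Table 1.** Squared error for $d=3$ and $m=n^{1/5}$

| Patch size | Time | Squared error | Matching lower bound |
|---|---|---|---|
| $L=1$ | $n^{O(1)}$ | $n^{-3/5}$ | all efficient estimates, under PC$_2$ |
| $L=m^{1/2}$ | $n^{O(\sqrt m)}$ | $n^{-7/10}$ | statistical queries, as in Theorem 3 |
| $L=m$ | $n^{O(m)}$ | $n^{-4/5}$ | all estimates |

## Appendix A. Proofs of the theorems

We first prove four propositions. Constants in the first two depend only on $d$. We use two standard geometric results.

- *Upper bound theorem* (McMullen 1970). A polytope of fixed dimension $e$ with at most $F$ facets has $O(F^{\lfloor e/2\rfloor})$ vertices.
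- *Net theorem* (Haussler and Welzl 1987; Matoušek 2002, Section 10.2). Given a probability measure on a finite set, a family of subsets of bounded Vapnik–Chervonenkis dimension and $r\ge2$, there is a set of $O(r\log r)$ elements that meets every member of the family of measure at least $1/r$.

Say that a tree is in *general position* with respect to a $d$-simplex $\Delta$ if no point lies on $d+1$ of the hyperplanes that define its splits and the facets of $\Delta$.

**Proposition 1.** *Let an oblique tree with $m$ leaves and depth at most $M$ be in general position with respect to $\Delta$. Then $\Delta$ is a union of $O(mM^{k-1})$ simplices with disjoint interiors, each contained in the closure of one leaf.*

**Proof.** Make the splits one at a time, and follow the sum of the numbers of vertices of the current cells in $\Delta$. A splitting hyperplane contains no vertex of the cell that it splits. Each old vertex therefore goes to one of the two new cells, and the sum increases by twice the number of vertices of the cross-section.

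If it is not empty, the cross-section is a polytope of dimension $d-1$ with at most $M+d+1$ facets. Since $\lfloor(d-1)/2\rfloor=k-1$, it has $O(M^{k-1})$ vertices. The final sum is thus $O(mM^{k-1})$.

By general position, every cell is a simple polytope. Its barycentric subdivision has exactly $d!$ simplices for each vertex. □

**Proposition 2.** *Let an oblique tree $T$ with $m$ leaves be in general position with respect to $\Delta$, and let $2\le r\le m$. Then $\Delta$ is a union of $O\{(r\log r)^k\}$ simplices with disjoint interiors, each of which meets at most $2m/r$ leaves of $T$. Points on splitting hyperplanes are disregarded.*

**Proof.** Call a node *heavy* if its subtree has more than $m/r$ leaves, and *light* otherwise. The heavy nodes are internal and form a subtree containing the root. Fewer than $r$ of them have no heavy child, because their subtrees are disjoint. Hence fewer than $r$ have two heavy children.

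Call the remaining heavy nodes *path nodes*. For a path node $v$, let $H_v$ be the open half-space leading to its light child, and let $w(v)$ be the number of leaves in that child's subtree. These subtrees are disjoint, so $\sum_vw(v)\le m$. For a heavy node $u$ and a simplex $\sigma$, define
$$R(u,\sigma)=\{v:\ v\text{ is a path node and a proper ancestor of }u,\ H_v\cap\sigma\ne\emptyset\}.$$

Fix any $b$ path nodes. Those that are proper ancestors of $u$ are determined by the deepest of them, which gives at most $b+1$ possibilities. A half-space meets $\sigma$ exactly when it contains one of the $d+1$ vertices of $\sigma$, and a point has $O(b^d)$ possible membership patterns in $b$ half-spaces. The sets $R(u,\sigma)$ therefore have $O(b^{1+d(d+1)})$ traces on the $b$ nodes, and their Vapnik–Chervonenkis dimension is bounded. By the net theorem there is a set $\mathcal N$ of $O(r\log r)$ path nodes such that
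$$R(u,\sigma)\cap\mathcal N=\emptyset\quad\Longrightarrow\quad\sum_{v\in R(u,\sigma)}w(v)\le m/r. \tag{5}$$

Form a tree $T'$ as follows. First turn every light child of a heavy node into a leaf. Then bypass every path node outside $\mathcal N$, sending all points to its heavy child. The tree $T'$ has $O(r\log r)$ leaves. Proposition 1 divides $\Delta$ into $O\{(r\log r)^k\}$ simplices, each in the closure of one leaf of $T'$.

Let $\sigma$ be one of these simplices. Its leaf in $T'$ is a light child $z$ of a retained heavy node $u$. If $v\in\mathcal N$ is a proper ancestor of $u$, then $\sigma$ lies on the heavy side of $v$ and misses $H_v$. So (5) applies to $R(u,\sigma)$.

Now send a point of $\sigma$ down the original tree $T$. It either reaches $z$ or leaves the path to $z$ at a bypassed node $v$. In the second case $v\in R(u,\sigma)$, and the point enters the light child of $v$. At most $m/r$ leaves can be reached in the first way. By (5), at most $m/r$ can be reached in the second. □

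The next proposition turns such decompositions into risk bounds. The symmetrization with a negative quadratic term follows Liang *et al*. (2015).

**Proposition 3.** *Assume Conditions 1 and 2, and let $|h|\le1$ $\mu$-almost everywhere. Suppose that, for every sample, there are at most $K$ simplices such that each $\mathbf X_i$ lies in exactly one of them. Suppose also that, at the sample points in each simplex, $h$ agrees with a piecewise polynomial of degree at most $p$ on an oblique tree with at most $L$ leaves. If $A$ is a sufficiently large constant, then*
$$E\|\hat g_L-g\|^2\le C\{\|h-g\|^2+KLn^{-1}\log^2n\}.$$
*If $K=1$, the factor $\log^2n$ may be replaced by $\log n$.*

**Proof.** Write $P$ for expectation and $P_n$ for the sample average. For $f$ with values in $[-1,1]$, put
$$e_f=\rho\{Y-f(\mathbf X)\}-\rho\{Y-g(\mathbf X)\},\qquad\delta_f=|f(\mathbf X)-g(\mathbf X)|.$$
Then $|e_f|\le\delta_f\le2$. If $F(\cdot\,|\,\mathbf x)$ is the conditional distribution function of $Y$, then
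$$E(e_f\,|\,\mathbf X=\mathbf x)=\int_{g(\mathbf x)}^{f(\mathbf x)}\{F(y\,|\,\mathbf x)-\alpha\}\,\mathrm dy .$$
By Condition 2 and monotonicity of $F$, the ratio $\{F(y\,|\,\mathbf x)-\alpha\}/\{y-g(\mathbf x)\}$ lies between two positive constants when $0<|y-g(\mathbf x)|\le2$. Hence, for some $\gamma\in(0,1]$,
$$\gamma P\delta_f^2\le Pe_f\le CP\delta_f^2. \tag{6}$$
Truncating $Y$ to $[-1,1]$ does not change $e_f$. Allowing for rounding, we have
$$|\Lambda(f)-\Lambda(g)-nP_ne_f|\le2. \tag{7}$$

*Step 1: optimization error.* Let $D_t=\Lambda(f_t)-\Lambda(h)$, so that $D_0\le n$. Let $K'\le K$ be the number of simplices. Each simplex supplies a patch that replaces $f_t$ by $h$ at its sample points. The changes in $\Lambda$ caused by these patches sum to $-D_t$, so one of the changes is at most $-D_t/K'$. Truncation cannot increase $\Lambda$, because $|Z_i|\le1$. Thus $D_{t+1}\le(1-1/K')D_t$, and
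$$D_t\le n(1-1/K)^t. \tag{8}$$

*Step 2: stochastic error.* Let $\mathcal F_t$ be the class of all functions obtained from zero by applying $t$ truncated $L$-patches. Put
$$W=\sup_{0\le t\le n}\ \sup_{f\in\mathcal F_t}\big\{(\gamma/2)\,nP\delta_f^2-nP_ne_f-AtL\log n\big\}.$$
We claim that $EW\le C$. Let $u_f=e_f-(\gamma/4)\delta_f^2$, so that $|u_f|\le2\delta_f$. By (6),
$$(\gamma/2)P\delta_f^2-P_ne_f\le(P-P_n)u_f-(\gamma/4)(P+P_n)\delta_f^2.$$
By Jensen's inequality, the expected supremum does not decrease when $P$ is replaced by the average over an independent second sample. Exchange corresponding observations of the two samples at random. With independent symmetric signs $\xi_i$, this gives
$$EW\le2E\sup_{t}\sup_{f\in\mathcal F_t}\Big[\sum_{i=1}^n\big\{\xi_iu_{f,i}-(\gamma/4)\delta_{f,i}^2\big\}-\tfrac12AtL\log n\Big], \tag{9}$$
where the subscript $i$ denotes evaluation at the $i$th observation.

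Condition on the sample and round each $f(\mathbf X_i)$ down to a multiple of $1/n$. This changes the sum in (9) by $O(1)$. We count the possible rounded vectors. A member of $\mathcal F_t$ is described by $t$ tree shapes, at most $t(d+L)$ half-spaces and at most $tL$ polynomials. Each shape has at most $4^L$ possibilities. By Vapnik and Chervonenkis (1971), a half-space has $n^{O(1)}$ traces on the sample.

The rounded and truncated values of a polynomial $Q$ are determined by the signs of $Q(\mathbf X_i)-l/n$ for $i\le n$ and $|l|\le n$. These are $O(n^2)$ affine functions of a bounded number of coefficients, so they have $n^{O(1)}$ sign patterns. Altogether there are at most $n^{C_1tL}$ rounded vectors, with $C_1=C_1(d,p)$.

For each rounded vector, and for $\lambda=\gamma/8$,
$$E_\xi\exp\Big[\lambda\sum_i\{\xi_iu_{f,i}-(\gamma/4)\delta_{f,i}^2\}\Big]\le\exp\Big\{(2\lambda^2-\lambda\gamma/4)\sum_i\delta_{f,i}^2\Big\}=1.$$
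Bounding the exponential of a maximum by the sum of the exponentials, we obtain
$$EW\le O(1)+\frac2\lambda\log\sum_{t\ge0}n^{(C_1-\lambda A/2)tL}.$$
This is bounded if $\lambda A/2\ge C_1+1$, which proves the claim.

*Step 3.* By (1) and (7), for every $t\le n$,
$$(\gamma/2)\,n\|\hat g_L-g\|^2\le W+D_t+nP_ne_h+AtL\log n+4.$$
Take $t=\lceil K\log n\rceil$, or $t=1$ if $K=1$. Then $D_t\le1$ by (8). Taking expectations and using (6) proves the result. If this $t$ exceeds $n$, the result follows from $\|\hat g_L-g\|^2\le4$. □

**Proposition 4.** *In model (2), let each of $I_1,\ldots,I_j$ be a union of at most $s$ intervals. Then $\prod_{l\le j}1\{U_l\in I_l\}$ is almost surely equal to a function of $\mathbf X$ that is constant on the leaves of an oblique tree with at most $(j+1)(s+1)$ leaves.*

**Proof.** For $l<j$, the set $[0,1]\setminus I_l$ consists of at most $s+1$ intervals. Up to its endpoints $b$ and $b'$, such an interval is given by $U_l^2-(b+b')U_l\le-bb'$, which is linear in $\mathbf X$. Cut off all these intervals in turn, as leaves with value zero. In the remaining cell, split on $U_j$ at the at most $2s$ endpoints of $I_j$. The number of leaves is at most $(j-1)(s+1)+2s+1$. □

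**Proof of Theorem 1.** The operation count is verified in Appendix B. Fix a sample and a simplex $\Delta$ containing it in its interior. Take a tree for $h$ and delete any splits with $\mathbf a=\mathbf 0$. Increase the thresholds slightly, so that no sample point is on a splitting hyperplane, and then perturb the hyperplanes into general position. This can be done without changing the leaf of any sample point.

After applying Proposition 1 or 2, translate the whole construction by a sufficiently small generic vector. Every sample point then lies in the interior of exactly one simplex, and is still in its original leaf.

For (i), use Propositions 1 and 3 with $L=1$ and $K=O(mM^{k-1})$. This also proves (ii) for $L=1$. For $L\ge2$, let $m'\le m$ be the number of leaves of the tree. If $m'\le L$, use Proposition 3 with the single simplex $\Delta$; this covers the case $L=m$. Otherwise apply Proposition 2 with $r=2m'/L$, and then Proposition 3 with $K=O\{(m/L)^k\log^kn\}$. □

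**Proof of Theorem 2.** Suppose that, along a subsequence, the maximal risk $R_n$ over the two-valued piecewise constant members of $\mathcal T(m,M)$ satisfies
$$R_n=o\{mM^{j-1}/(n\log^2n)\}. \tag{10}$$
Put
$$s=\lfloor M/(12j)\rfloor,\qquad r=\lfloor m/M\rfloor,\qquad N=\lceil(n/r)^{1/j}\rceil,\qquad a=1/(2\log n).$$
By (4), $n/r\ge M^{2j}n^\varepsilon$. Hence $M^2n^{\varepsilon/j}\le N\le2n^{1/j}$ and, for large $n$,
$$n\le rN^j\le2^jn,\qquad n\le N^{1/\varepsilon},\qquad s\ge\log^2N,\qquad js\le(jN)^{1/2-\varepsilon/3}. \tag{11}$$
We construct a test for a clique of size $js$ in a $j$-uniform hypergraph $G$ on $jN$ vertices.

*Step 1: generating a sample.* Choose $J$ uniformly from $\{1,\ldots,r\}$. Set $G_J=G$, and generate the other hypergraphs among $G_1,\ldots,G_r$ independently from the planted model. Divide the vertices into $j$ blocks of size $N$.

Cut $[0,1]^j$ into $r$ equal slabs along its last axis, and cut each slab into a grid of $N^j$ equal cells. Associate cell $(i_1,\ldots,i_j)$ of slab $c$ with the possible edge of $G_c$ that consists of vertex $i_l$ from block $l$, for $l=1,\ldots,j$.

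Draw $\mathbf U_1,\ldots,\mathbf U_n$ independently and uniformly, and form the $\mathbf X_i$ by (2). Abandon the run if some cell has more than $\log n$ points. By (11), this has probability at most $2^jn/\lceil\log n\rceil!$, which tends to zero. For a cell with $t\le\log n$ points, define
$$q_0(\mathbf y)=\prod_{i=1}^tq(y_i),\qquad q_a(\mathbf y)=\prod_{i=1}^tq(y_i-a).$$
By (3), $q_a\le e^{1/2}q_0<2q_0$, so $2q_0-q_a$ is a density. Independently for each cell, draw its responses from $q_a$ if its edge is present, and from $2q_0-q_a$ if it is absent.

*Step 2: the test.* Compute $\hat g$ from this sample. Evaluate it at a new uniform point of each cell of slab $J$, and let $\hat{\mathcal A}$ be the set of cells where the value exceeds $a/2$. For $l\le j$, let $\hat S_l$ be the set of indices that occur as the $l$th index of at least $s^{j-1}/2$ cells of $\hat{\mathcal A}$. Report a clique if $s/2\le|\hat S_l|\le2s$ for all $l$, and at least three quarters of the members of $\hat S_1\times\cdots\times\hat S_j$ are edges of $G$.

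The test need not know the subsequence. Given $N$, it makes one run for every triple $M\le m\le n\le N^{1/\varepsilon}$ that produces this $N$ and has $s\ge\log^2N$. It reports a clique if any run does. Its total time is polynomial in $N$.

*Step 3: the null model.* By Hoeffding's inequality and a union bound, the probability that $G$ has any sets passing the check in Step 2 is at most
$$\sum_{s\ge\log^2N}(N+1)^{2js}\exp\{-(s/2)^j/8\}.$$
Since $j\ge2$, this tends to zero.

*Step 4: the planted model.* Consider the run with the triple from our subsequence. Now $G_1,\ldots,G_r$ are independent and identically distributed, and $J$ is independent of them. Let $S_{c,l}$ be the part of the clique of $G_c$ that lies in block $l$, and let $\mathcal A_c=S_{c,1}\times\cdots\times S_{c,j}$.

Each $|S_{c,l}|$ is hypergeometric with mean $s$, and $s$ is at least a positive power of $n$. By Hoeffding's inequality, the event $\mathcal E$ that all these sizes are within $s^{2/3}$ of $s$ has probability tending to one.

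Condition on the cliques. Cells in $\mathcal A_c$ always have their edges, so their responses have density $q_a$. The other cells have independent edges with probability $1/2$, so their responses have density
$$\tfrac12q_a+\tfrac12(2q_0-q_a)=q_0.$$
Up to a total variation error of $o(1)$ from abandoned runs, the sample is therefore drawn from model (2), with $g=a$ on the cells of $\mathcal A_1,\ldots,\mathcal A_r$ and $g=0$ elsewhere. It suffices to analyse an exact sample from this model.

On $\mathcal E$, Proposition 4 represents $g$ within each slab by a tree with at most $(j+1)(2s+1)\le M/2$ leaves. The slabs can be separated by a tree of depth $\lceil\log_2r\rceil\le M/2$. Hence $g\in\mathcal T(m,M)$.

A cell is misclassified only if $|\hat g-g|\ge a/2$ at its evaluation point. Since $J$ is uniform and independent of the sample and the cliques, (10) and (11) give
$$E\big(|\hat{\mathcal A}\,\triangle\,\mathcal A_J|\,1_{\mathcal E}\big)\le4N^jR_n/a^2=o(M^j)=o(s^j).$$
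On $\mathcal E$, and for large $n$, each index in $\hat S_l\,\triangle\,S_{J,l}$ is the $l$th index of at least $s^{j-1}/3$ cells of $\hat{\mathcal A}\,\triangle\,\mathcal A_J$. It follows that $|\hat S_l\,\triangle\,S_{J,l}|=o_P(s)$ for each $l$. Thus $|\hat S_l|/s\to1$ in probability, and a fraction $1-o_P(1)$ of $\hat S_1\times\cdots\times\hat S_j$ lies in the clique. The test reports a clique with probability tending to one.

Pass to a further subsequence on which the values of $N$ are distinct. Put $\kappa_V=js$ for the corresponding $V=jN$, and $\kappa_V=1$ otherwise. By (11), Steps 3 and 4 contradict PC$_j$. □

**Proof of Theorem 3.** We use the pairwise correlation argument of Feldman *et al*. (2017). Put
$$\nu=n/L,\quad N=\lfloor n^{1/k}\rfloor,\quad s=\lfloor m/(6k)\rfloor,\quad b=\lceil(B+1)/\varepsilon\rceil L,\quad a^2=\frac{N^k}{16\nu b^k}.$$
If $c$ is small enough, the assumption $1\le L\le cm$ gives $b\le s/2$, $s\ge m/(12k)$ and $n\ge4$. Also $a\le1/4$ and $N/s^2\ge n^{2\varepsilon}$.

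Cut $[0,1]^k$ into $N^k$ equal cells. For an $s$-element set $S\subset\{1,\ldots,N\}$, let $g_S=a$ on the cells indexed by $S^k$, and let $g_S=0$ elsewhere. By Proposition 4, $g_S\in\mathcal T(m,m)$.

The fraction of $s$-element sets that meet a given one in at least $b$ elements is at most $\binom sb(s/N)^b\le n^{-2\varepsilon b}$. Hence a maximal family $\mathcal S$ with all pairwise intersections smaller than $b$ satisfies $|\mathcal S|\ge n^{2(B+1)L}$. For distinct $S,S'\in\mathcal S$,
$$\|g_S-g_{S'}\|^2\ge\frac{2a^2(s^k-b^k)}{N^k}\ge\tau^2,\qquad\text{where }\tau^2=\frac{(s/b)^k}{16\nu}. \tag{12}$$

Let $P_S$ and $P_0$ be the laws of one observation when $g=g_S$ and $g=0$, and let $D_S=\mathrm dP_S/\mathrm dP_0-1$. This function equals $q(y-a)/q(y)-1$ on the cells of $S^k$ and vanishes elsewhere. By (3), inner products in $L_2(P_0)$ satisfy
$$0\le\langle D_S,D_{S'}\rangle\le4a^2\Big(\frac{|S\cap S'|}N\Big)^k=\frac1{4\nu}\Big(\frac{|S\cap S'|}b\Big)^k. \tag{13}$$

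For a query $\psi$, write $\pi_S=P_S\psi$ and $\pi_0=P_0\psi$. Say that $\psi$ *exposes* $S$ if $\pi_0$ is not a permitted answer under $P_S$. In that case $\pi_S\ne\pi_0$, so $\operatorname{var}_0(\psi)>0$, and
$$\operatorname{var}_0(\psi)\le\pi_0(1-\pi_0)\le\pi_S(1-\pi_S)+|\pi_S-\pi_0|\le2\nu(\pi_S-\pi_0)^2.$$
The standardized query $\bar\psi=(\psi-\pi_0)/\operatorname{var}_0(\psi)^{1/2}$ therefore satisfies $|\langle\bar\psi,D_S\rangle|\ge(2\nu)^{-1/2}$.

Suppose that $\psi$ exposes $F$ members of $\mathcal S$. Sum their functions $D_S$ with the signs of these inner products. The Cauchy–Schwarz inequality and (13) give
$$\frac{F^2}{2\nu}\le\Big\|\sum\pm D_S\Big\|_{L_2(P_0)}^2\le\frac{F(s/b)^k+F^2}{4\nu}.$$
Thus $F\le(s/b)^k\le n$.

Let the oracle return $\pi_0$ whenever this is permitted, and $\pi_S$ otherwise. Fix the random choices of the procedure, and consider the run in which every answer is $\pi_0$. Its queries expose at most $n^{BL+1}\le|\mathcal S|/4$ sets. For every other $S$, the procedure follows this same run and returns the same function. By (12), that function is at distance less than $\tau/2$ from at most one $g_S$.

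The squared error is therefore at least $\tau^2/4$ for at least half of $\mathcal S$. Averaging over the random choices shows that some $S$ has risk at least $\tau^2/8$. This is at least $c(m/n)(m/L)^{k-1}$ if $c$ is small enough. □

## Appendix B. Algorithmic and computational details

The estimate (1) is computed as follows.

1. List the subsets of the sample that can be cut off by a half-space, with one representing half-space for each. This is the construction of an arrangement of $n$ hyperplanes in a fixed dimension, and takes polynomial time (Edelsbrunner *et al*. 1986).
2. List all choices of $d+1$ of these half-spaces together with a tree that has at most $L$ leaves and takes its splits from the list. There are $n^{O(L)}$ choices.
3. For each choice, fit a polynomial quantile regression to the $Z_i$ in each leaf within the patch. After dependent columns are removed from the design matrix, some solution interpolates as many observations as there are columns (Koenker and Bassett 1978, Theorem 3.1). It can be found by solving polynomially many linear systems of bounded size. Empty leaves receive the zero polynomial.
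4. For $t=0,\ldots,n-1$, apply the listed patch that gives the smallest loss, and truncate.
5. Select $\hat t$ by (1). To evaluate $\hat g_L(\mathbf x)$, use the last of the first $\hat t$ patches that contains $\mathbf x$, and return zero if there is none.

The fitted polynomials do not depend on $t$, so Step 3 is done only once. The total cost is $n^{O(L)}$ arithmetic operations and comparisons. Only $O(\log n)$ digits of each truncated response are used, and $A\log n$ may be rounded up to an integer. If the covariates are rational, every fitted value comes from a linear system of bounded size in the data. For $L=1$ the number of bit operations is then polynomial in the length of the input.

The reduction in Theorem 2 also needs only finite precision. An efficient estimate reads polynomially many digits of its input. To sample from $2q_0-q_a$, propose from $q_0$ and accept with probability $1-q_a/(2q_0)$; the overall acceptance probability is $1/2$. With polynomially many trials and extra digits, all the required digits are generated with total variation error $o(1)$.

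Finally, the proof of Theorem 2 is unchanged if each $\mathbf U_i$, and each evaluation point, is replaced by the centre of its cell. The covariates are then rational numbers of length $O(\log n)$. Theorem 1 applies to these designs too, so the upper and lower bounds hold in the same model of computation.
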